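# Deciding if a Set of Observed Independencies Has a Causal Explanation with Feedback Is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Pearl showed how to decide whether a list $M$ of conditional independence statements consists of exactly the d-separations of some directed acyclic graph. This takes time polynomial in the length of the list. We determine the complexity of the same question when the graph may contain feedback cycles.

For $n$ variables and strong components of at most $k$ nodes, we give an algorithm that runs in time $2^{O(kn)}$, and in polynomial time if $k\le 2$. For every $k\ge3$, and for unrestricted graphs, the problem is NP-complete, even though the whole list is written out. It remains NP-complete if latent and selection variables are allowed. Under the exponential time hypothesis, the unrestricted problem cannot be solved in time $2^{o(n^2/\log n)}$, so trying all graphs is optimal up to a logarithmic factor in the exponent. Finally, unless P = NP, no polynomial-time algorithm can construct a Markov equivalent graph from an independence oracle for a cyclic graph of bounded degree.

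## 1 Introduction

Systems of simultaneous linear equations have long served as causal models of processes in equilibrium. Their graphs contain directed cycles. Spirtes [1995] and Koster [1996] proved that, when the errors are independent, d-separation identifies the independencies of such a system just as it does for a directed acyclic graph (dag).

Much of the algorithmic theory of dags has since been carried over. Markov equivalence of cyclic graphs can be tested in polynomial time [Richardson, 1996b], [Claassen and Mooij, 2023]. The CCD algorithm obtains a description of the equivalence class from independence tests, in polynomial time on sparse graphs [Richardson, 1996a].

One part of the theory has not been carried over. For dags, the algorithm of Verma and Pearl [1992], with the extension step of Dor and Tarsi [1992], decides in polynomial time whether any graph explains a given list of independencies, and builds one if so. For cyclic graphs the available methods use satisfiability solvers [Hyttinen et al., 2013], or a search over partially ordered partitions followed by a construction for each strong component [Semnani and Robeva, 2023]. Neither has a polynomial bound.

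The closest hardness results known to us concern other inputs. Verma and Pearl [1993] proved NP-completeness for dags when only the moral graph is given. Chickering et al. [2004] proved that finding a small dag model is NP-hard when the distribution need not be faithful to any dag. In the problem studied here all the independencies are given and an exact fit is required, so neither source of difficulty is present.

We show that feedback alone makes the problem intractable. Conditioning on $k$ further variables can create at most $k$ cliques of new dependencies. When those variables lie in one strong component, the independencies need not reveal which variable created which clique. Finding an explanation then requires solving a covering problem.

### 1.1 Problem

The input is a set $U$ of $n$ variables and a list $M$ of independence statements over $U$. The task is to decide whether some directed graph has exactly the statements of $M$ as its d-separations, and to produce such a graph if one exists. We may also require that no strong component have more than $k$ nodes. The case $k=1$ is the problem of Verma and Pearl, and $k=n$ imposes no restriction.

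Except in Theorem 5.1, *polynomial* means polynomial in $n+|M|$, where $|M|$ is the number of statements.

### 1.2 Definitions

A *statement* $I(X,Y|Z)$ consists of disjoint sets $X,Y,Z\subseteq U$, with $X$ and $Y$ nonempty. Its *support* is $X\cup Y\cup Z$. Lists are assumed closed under exchanging $X$ and $Y$. For $W\subseteq U$, let $M_W$ be the statements of $M$ whose support lies in $W$. The *network* $N_W$ is the undirected graph on $W$ in which $a$ and $b$ are adjacent iff $I(a,b\,|\,W\setminus\{a,b\})\notin M$. A *clique* is any set of pairwise adjacent nodes.

Directed graphs have no loops, but may contain both $a\to b$ and $b\to a$. A *component* is a strongly connected component. The *family* $F_v$ consists of $v$ and its parents. The set $An(W)$ consists of $W$ and its ancestors, and $A$ is *ancestral* if $An(A)=A$. The *moral graph* $H_A$ of an ancestral set joins two nodes of $A$ iff both lie in $F_v$ for some $v\in A$.

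We use d-separation in the following form, due to Lauritzen et al. [1990] for dags and to Spirtes [1995] for cyclic graphs:

> $I(X,Y|Z)$ *holds* in $G$ iff every path from $X$ to $Y$ in $H_{An(X\cup Y\cup Z)}$ meets $Z$.

A graph $G$ on $U$ *explains* $M$ if the statements that hold in $G$ are exactly those of $M$. In that case, for every ancestral $A$, the subgraph on $A$ explains $M_A$ and $N_A=H_A$.

An explanation *with hidden variables* is a graph whose nodes are $U$, any finite set of *latent* nodes, and any finite set $\Sigma$ of *selection* nodes. We require that $I(X,Y|Z)\in M$ iff $I(X,Y|Z\cup\Sigma)$ holds in the graph. Explanations have no hidden variables unless we say so.

The *exponential time hypothesis* (ETH) implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [Impagliazzo et al., 2001].

### 1.3 Overview

Section 2 gives a construction algorithm in three phases, and Section 3 proves it correct. For fixed $k$ it is polynomial except for one covering step. The main results show that this step cannot be avoided.

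- The problem is polynomial for $k\le2$ and NP-complete for every $k\ge3$ (Theorems 4.1 and 4.5).
- Under ETH, the unrestricted problem has no $2^{o(n^2/\log n)}$ algorithm, whereas $2^{O(n^2)}$ steps suffice (Theorem 4.7).
- Constructing a graph from an oracle is NP-hard even if an explanation of bounded degree is promised (Theorem 5.1).

All three lower bounds also hold with hidden variables. The more technical lemmas are proved in the Appendix.

## 2 The Graph Construction Algorithm

The graph is built from its sources toward its sinks. Building each component from pairs that must, or must not, share a child follows Semnani and Robeva [2023].

### Phase 1

Choose the sets to be explained.

1. Let $\mathcal W$ consist of $\emptyset$, $U$ and the supports of the statements in $M$. Mark $\emptyset$ as *solved*, with the empty graph as $G_\emptyset$.
2. Take the sets $B\in\mathcal W$ in order of size. For each solved $A\subsetneq B$ and each nonempty $S\subseteq B\setminus A$ with $|S|\le k$, run Phases 2 and 3 on the *trial* $(A,B,S)$.
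3. If $U$ is solved at the end, return $G_U$. Otherwise FAIL.

### Phase 2

Extend $G_A$ to a graph on $B$ whose last component is $S$. Write $C=B\setminus S$.

1. Add the nodes of $C\setminus A$ one at a time, giving each of them all the nodes already present as parents.
2. Let $\Pi$ be the set of nodes of $C$ that have a neighbor in $S$ in $N_B$. Classify the pairs $\{a,b\}\subseteq\Pi\cup S$.
   - The pair is *forbidden* if some $I(a,b|Z)\in M$ has support $W$ with $\Pi\cup S\subseteq W\subseteq B$.
   - A pair that is not forbidden is *required* if it meets $S$, or if some $I(a,b|Z)\in M$ has support $W$ with $\Pi\subseteq W\subseteq C$.
3. Choose a family $F_s\subseteq\Pi\cup S$ for each $s\in S$ so that $S$ is strongly connected, every required pair lies in one of these families, and no forbidden pair does. If this is impossible, abandon the trial.

### Phase 3

Compare the resulting graph $G$ with $M_B$.

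1. Abandon the trial if some statement of $M_B$ does not hold in $G$.
2. Generate the statements that hold in $G$ by depth-first search, and abandon the trial at the first one outside $M_B$. For each ordered pair of distinct nodes $x,y$, begin with $X=\{x\}$, $Y=\{y\}$, $Z=\emptyset$. Place the other variables one at a time in $X$, $Y$, $Z$ or none of them. If $R$ is the set not yet considered, continue a branch only if
$$I\big(X,Y\,\big|\,Z\cup(R\cap An(X\cup Y\cup Z))\big)$$
holds in $G$.
3. If the trial survives, mark $B$ as solved and put $G_B=G$.

## 3 Correctness

### Phase 1

Suppose that $G^*$ explains $M$ and has components of at most $k$ nodes. Order the components $S_1,\dots,S_r$ so that arcs between them point forward. Put $A_j=S_1\cup\dots\cup S_j$. Call $A_j$ *kept* if $j=0$, if $j=r$, or if its moral graph is not complete.

**Lemma 3.1** *Every kept set is in $\mathcal W$. If $A_i$ and $A_j$ are consecutive kept sets, then $M_{A_{j-1}}=M_{A_i}$.*

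**Proof:** A missing edge of $H_{A_j}$ gives a statement with support $A_j$, which proves the first claim.

For the second, let $i<l<j$, and let $W\subseteq A_l$ meet $S_l$. The graph $H_{A_l}$ is complete. Within $A_l$, a node of $S_l$ lies only in families of nodes of $S_l$. Hence every node of $A_l$ belongs to such a family, and $An(W)=A_l$. No statement with support $W$ can therefore hold. □

### Phase 2

The effect of adding a component depends only on the independencies of the graph to which it is added.

**Lemma 3.2** *Let $G$ be a graph on the disjoint union $C\cup S$, where $S$ is a component with no arc into $C$. Suppose that the subgraph on $C$ explains $M_C$. Let $\Pi$ be the set of parents of $S$ in $C$. For $\Pi\subseteq V\subseteq C$, let $N_V^+$ be the graph on $V\cup S$ obtained from $N_V$ by making each $F_s$, $s\in S$, a clique.*

*A statement $I(X,Y|Z)$ whose support $W$ meets $S$ holds in $G$ iff $Z$ separates $X$ from $Y$ in $N_V^+$, where $V=(W\cap C)\cup\Pi$.*

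**Lemma 3.3** *Let $A=A_i$ and $B=A_j$ be consecutive kept sets, and let $G_A$ be any explanation of $M_A$. In the trial $(A,B,S_j)$, Step 3 of Phase 2 has a solution, and every solution gives an explanation of $M_B$.*

**Proof:** After Step 1, no statement involving a new node holds, because the family of the last such node is the entire ancestral set of the statement. By Lemma 3.1, the graph built in Step 1 explains $M_C$.

Since $N_B$ is the moral graph of $B$ in $G^*$, the set $\Pi$ of Step 2 is the set of parents of $S=S_j$ in $C$. Apply Lemma 3.2 to the subgraph of $G^*$ on $B$. It gives $N_{V\cup S}=N_V^+$ whenever $\Pi\subseteq V\subseteq C$. Thus a pair inside some $F_s$ of $G^*$, $s\in S$, is not forbidden. A pair inside none of these families is forbidden if it meets $S$ or is missing from some $N_V$. So the families of $G^*$ solve Step 3.

Now take any solution. It covers the same required and forbidden pairs as $G^*$. These include all pairs that meet $S$, so the solution has the same parent set $\Pi$. Each remaining pair is already an edge of every $N_V$. The solution therefore yields the same graphs $N_V^+$ as $G^*$, and Lemma 3.2 shows that it explains $M_B$. □

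**Example 3.4** Let $U=\{a,b,s,t\}$, and let $M$ consist of $I(a,b|\emptyset)$ and $I(a,b|st)$. The set $A=\{a,b\}$ is solved by the graph with no arcs. In the trial $(A,U,\{s,t\})$, the pair $ab$ is forbidden and all others are required. One solution is the familiar feedback model $a\to s\rightleftarrows t\leftarrow b$.

### Phase 3

**Lemma 3.5** *Phase 3 decides in polynomial time whether $G$ explains $M_B$. The same is true for a graph with polynomially many hidden nodes, if $\Sigma$ is added to every conditioning set and to the argument of $An$.*

**Theorem 3.6** *The algorithm returns an explanation of $M$ with components of at most $k$ nodes if one exists, and fails otherwise.*

**Proof:** By Lemma 3.5, every stored graph $G_B$ explains $M_B$. By construction its components have at most $k$ nodes. If $G^*$ exists, Lemmas 3.1 and 3.3 show by induction that every kept set is solved, including $U$. □

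## 4 Complexity Analysis

### 4.1 The cost of the algorithm

**Theorem 4.1** *The algorithm runs in time $2^{O(kn)}$. For $k\le2$ it runs in polynomial time.*

**Proof:** There are at most $(|M|+2)^2n^k$ trials. Each takes polynomial time apart from Step 3 of Phase 2, which has at most $2^{kn}$ candidate solutions. Since $|M|\le4^n$, the first bound follows.

If $|S|\le2$, Step 3 is an instance of 2-SAT in the propositions "$a\in F_s$". The conditions $s\in F_s$ and strong connectivity give unit clauses. Forbidden pairs give negative clauses of length two. A required pair gives a disjunction of at most two conjunctions, which distributes into clauses of length at most two. □

### 4.2 NP-completeness

All our lower bounds rest on one necessary condition, which hidden variables do not relax.

**Lemma 4.2** *Let $G$ explain $M$, possibly with hidden variables, and let $U$ be the disjoint union of $P$ and $S$. There are cliques $K_s$ of $N_U$, one for each $s\in S$, such that every pair in $P$ that is adjacent in $N_U$ but not in $N_P$ lies in some $K_s$. They can be computed from $G$ in time polynomial in its size.*

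Covering edges by cliques is a classical NP-hard problem [Kou et al., 1978], and so is recognizing the common-child graphs of directed graphs [Opsut, 1982]. Our reductions face two further demands. They must specify every independence without knowing the cover, and for NP-hardness the resulting list must be short.

**Example 4.3** Let $P=\{a,b,c,d\}$, and let $E$ be the complete graph on $P\cup S$ without the edges $ac$, $ad$, $bd$. Let $M$ contain all statements within $P$, and those statements meeting $S$ that are separations in $E$.

If $|S|=3$, make the nodes of $S$ parents of one another and give them the further parents $ab$, $bc$ and $cd$, respectively. This explains $M$. If $|S|=2$, there is no explanation even with hidden variables, since no clique of $E$ contains two of these three pairs.

Membership in NP requires a bound on the number of hidden variables. The next lemma is a form of the marginalizing and conditioning construction of Koster [2002].

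**Lemma 4.4** *An explanation with hidden variables can be replaced by one with $O(n^2)$ nodes, taken from an explicit class of $2^{O(n^2)}$ graphs. The largest component does not grow, and latent or selection nodes are used only if the original graph has nodes of that kind.*

**Theorem 4.5** *From an undirected graph $\Gamma$ with $r$ vertices and maximum degree four, one can compute in time polynomial in $r$ a list $M$ of $O(r^2)$ statements on $12r$ variables with the following properties.*

1. *If $\Gamma$ is 3-colorable, then $M$ has an explanation in which every component has three nodes.*
2. *If $\Gamma$ is not 3-colorable, then $M$ has no explanation, even with hidden variables.*
3. *In both cases, $M$ is the complete list of independencies of a nonsingular Gaussian distribution in which each variable is a vector of dimension two.*

*Hence the existence of an explanation is NP-complete for each fixed $k\ge3$ and for unrestricted graphs, with or without hidden variables.*

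Property 3 shows that the difficulty does not come from testing the list for consistency. In particular, these lists are closed under the graphoid axioms, as Verma and Pearl assume.

**Proof:** Attach a new pendant vertex $v'$ to each vertex $v$ of $\Gamma$. Put $t=4r$. Number these $2r$ vertices with the odd numbers below $t$, and add the even numbers up to $t$ as isolated vertices. Call the resulting graph $\Delta$. Its maximum degree is at most five, and consecutive numbers are not adjacent.

Take blocks $B_1,\dots,B_t$ of three variables each. Put $U_j=B_1\cup\dots\cup B_j$ and $U=U_t$. Define a graph $E_j$ on $U_j$.

- For $j<t$, two variables are adjacent unless their blocks are adjacent in $\Delta$.
- For $j=t$, two variables are adjacent unless their blocks are adjacent in $\Gamma$.

Put $I(X,Y|Z)$ in $M$ iff $Z$ separates $X$ from $Y$ in $E_j$, where $B_j$ is the last block that meets the support.

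*The list is short.* Every variable has at most 15 non-neighbors in $E_j$. Suppose that $Z$ separates $x\in X$ from $y\in Y$. Then $x$ and $y$ are not adjacent, and all their common neighbors lie in $Z$. So $U_j\setminus Z$ lies within the at most 30 non-neighbors of $x$ or $y$. There are $O(r^2)$ choices of $(j,x,y)$, and a bounded number of candidate statements for each. They can all be listed and tested in polynomial time.

*Property 1.* Extend a 3-coloring of $\Gamma$ in two ways. Let $\chi$ be a proper coloring of $\Delta$. Let $\chi'$ give each $v'$ the color of $v$, and color the isolated vertices arbitrarily.

Index the nodes of each block by the colors, and make them parents of one another. For $i<j$ not adjacent in $\Delta$, draw arcs from all of $B_i$ to node $\chi(i)$ of $B_j$. When $j=t$, use $\chi'(i)$ instead.

The components of this graph are the blocks. Consecutive blocks are joined, so the nonempty ancestral sets are the $U_j$. For $j<t$, a family in $B_j$ consists of $B_j$ and the earlier blocks of one color that are not adjacent to $j$. It contains no two blocks adjacent in $\Delta$. Conversely, any two blocks not adjacent in $\Delta$ lie in a family of the later one. Thus $H_{U_j}=E_j$ for $j<t$.

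The families in $B_t$ also join each $B_v$ to $B_{v'}$, and they join no blocks adjacent in $\Gamma$. Thus $H_U=E_t$, and the graph explains $M$.

*Property 2.* Suppose that $M$ has an explanation. Apply Lemma 4.2 with $P=U_{t-1}$ and $S=B_t$. Here $N_P=E_{t-1}$ and $N_U=E_t$.

For each vertex $v$ of $\Gamma$, choose $a_v\in B_v$. The pair formed by $a_v$ and a variable of $B_{v'}$ is adjacent in $N_U$ but not in $N_P$. So $a_v$ lies in one of the three cliques $K_s$. Color $v$ by such an $s$. If $u$ and $v$ are adjacent in $\Gamma$, then $a_u$ and $a_v$ are not adjacent in $N_U$, so their colors differ.

*Property 3.* The graph $\Delta$ is always 6-colorable. Repeat the construction for Property 1 with six colors and six nodes per block, and group the nodes of each block into three pairs. The d-separations among these pairs are exactly $M$.

In a linear system with independent Gaussian errors, every d-separation is an independence, and every other statement fails for some parameter values [Spirtes, 1995]. Each independence is an algebraic condition on the parameters. Generic parameters therefore make all the other statements fail together.

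Finally, 3-colorability is NP-complete for graphs of maximum degree four [Garey et al., 1976]. Membership in NP follows from Lemmas 3.5 and 4.4. □

### 4.3 Exhaustive search is nearly optimal

NP-completeness leaves room for dynamic programming over subsets, in time $2^{O(n)}$, or a search over orderings, in time $2^{O(n\log n)}$. To exclude these, we encode a formula with about $n^2/\log n$ clauses in the independencies of $n$ variables.

A *table formula* has Boolean variables $x[r,\gamma]$, indexed by rows $r$ and columns $\gamma$. It is a conjunction of constraints of two kinds:

- *links* $x[r,\gamma]=x[r',\gamma]$ between two cells of one column;
- nonempty clauses whose variables all lie in one row.

The *shape* of a clause in row $r$ is the set of pairs $(\gamma,\varepsilon)$ for which "$x[r,\gamma]=\varepsilon$" is one of its literals. Clauses in different rows may have the same shape.

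**Lemma 4.6** *Let $\varphi$ be a 3-CNF formula with at most $2^{h-2}$ clauses, and let $2\le q\le h$. In time $2^{O(h)}$ one can construct a table formula that is satisfiable iff $\varphi$ is. It has $2^{q+1}$ columns, $O(2^q)$ shapes, $O(h2^{h-q})$ rows, and $O(h2^{h-q})$ pairs of rows that carry a link.*

The proof routes the formula through a permutation network, an idea familiar from Polishchuk and Spielman [1994] and, for lower bounds, Marx [2010].

**Theorem 4.7** *Assume ETH. The existence of an explanation cannot be decided in time $2^{o(n^2/\log n)}$. More generally, fix a rational $0<\alpha\le1$ and let $k=\lceil n^\alpha\rceil$. The existence of an explanation with components of at most $k$ nodes cannot be decided in time $2^{o(kn/\log n)}$. Both claims hold with or without hidden variables.*

**Proof:** We turn a table formula into a covering problem, turn that into a list, and then choose the parameters.

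**Part 1: The covering problem.** Let $S$ be the set of all pairs $(\gamma,\varepsilon)$ with $\gamma$ a column and $\varepsilon\in\{0,1\}$. Put $T_\gamma=\{(\gamma,0),(\gamma,1)\}$. Introduce four classes of *points*:

- a marker $\mu_s$ for each $s\in S$;
- a test $\tau_T$ for each $T$ that is a shape, a set $T_\gamma$, or $S$ itself;
- the rows;
- a guard $g_e$ for each set $e$ consisting of one row, or of two rows that carry a link.

The *forbidden* pairs are:

- any two markers;
- $\{\mu_s,\tau_T\}$ for $s\notin T$;
- $\{r,g_e\}$ for $r\in e$.

The *required* pairs are:

- $\{\mu_s,\tau_S\}$ for all $s$;
- $\{r,\tau_{T_\gamma}\}$ and $\{g_{\{r\}},\tau_{T_\gamma}\}$ for all $r$ and $\gamma$;
- $\{g_{\{r,r'\}},\tau_{T_\gamma}\}$ whenever $r$ and $r'$ have a link in column $\gamma$;
- $\{r,\tau_T\}$ whenever row $r$ has a clause of shape $T$.

All other pairs of points are *free*. A *cover* assigns a set $c(p)\subseteq S$ to each point, so that the two sets of a required pair intersect and those of a forbidden pair are disjoint.

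A satisfying assignment gives a cover by nonempty sets. Take $c(\mu_s)=\{s\}$ and $c(\tau_T)=T$, and let $c(r)$ consist of the pairs $(\gamma,x[r,\gamma])$. Let $c(g_e)$ consist of the pairs $(\gamma,1-x[r,\gamma])$, where $r\in e$ and $\{g_e,\tau_{T_\gamma}\}$ is required. The links ensure that $c(g_e)$ is disjoint from $c(r)$ for each $r\in e$.

Conversely, take any cover. The $|S|$ markers have disjoint nonempty sets, so after renaming we may assume $c(\mu_s)=\{s\}$. Then $c(\tau_T)\subseteq T$. The sets of $r$ and $g_{\{r\}}$ are disjoint and both meet $T_\gamma$. Hence $c(r)$ contains exactly one element of $T_\gamma$, which defines $x[r,\gamma]$.

If two rows have a link in column $\gamma$, their sets both avoid an element of $T_\gamma$ held by their guard, so they agree there. Every clause is satisfied because $c(r)$ meets its shape. The table formula is therefore satisfiable.

**Part 2: The list.** Let $Q$ range over the three classes other than the markers. Any two points of one such class form a free pair, and every free pair has a member in one of them.

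For each point $p$ and each $Q$, create a node whose parents are $p$ and all points of $Q$ that form a free pair with $p$. The points themselves have no parents. Call this dag $D$ and its node set $P$. We may pad $D$ with isolated nodes. Two points are adjacent in the moral graph of $D$ iff they form a free pair.

Put $U=P\cup S$, and let $E$ be the complete graph on $U$ without the forbidden pairs. A statement within $P$ belongs to $M$ iff it holds in $D$. A statement meeting $S$ belongs to $M$ iff it is a separation in $E$.

Suppose the formula is satisfiable, and take a cover by nonempty sets. Add $S$ to $D$, with its nodes parents of one another. Draw arcs from each point $p$ to the nodes of $c(p)$, and from every other node of $P$ to all of $S$. Then $S$ is the only component with more than one node, and $An(s)=U$ for every $s\in S$.

In the moral graph, every node other than a point is adjacent to all nodes. Free pairs are joined through $D$, required pairs are joined through $S$, and forbidden pairs are not joined. So $H_U=E$, and the graph explains $M$.

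Conversely, suppose that $M$ has any explanation, with hidden variables allowed. Each required pair is adjacent in $N_U=E$ and not in $N_P$, which is the moral graph of $D$. With the cliques of Lemma 4.2, the sets $c(p)=\{s:p\in K_s\}$ form a cover. So the formula is satisfiable.

**Part 3: The parameters.** Let $\varphi$ have $m$ clauses. Choose $h$ with $4m\le2^h<8m$, and put
$$\nu=(h2^h)^{1/(1+\alpha)},\qquad q=\lceil\alpha\log_2\nu\rceil .$$
For large $m$ we have $2\le q\le h$. Lemma 4.6 and Parts 1 and 2 give a list on $O(2^q+h2^{h-q})=O(\nu)$ variables, with $|S|=2^{q+2}=O(\nu^\alpha)$. Pad $D$ so that $n=\Theta(\nu)$ and $n^\alpha\ge|S|$.

Writing out $M$ takes time $2^{O(n)}=2^{o(m)}$. Moreover,
$$kn/\log n=O(\nu^{1+\alpha}/h)=O(m).$$
An algorithm with the stated running time would thus decide $\varphi$ in time $2^{o(m)}$. Taking $\alpha=1$ gives the unrestricted case. □

By Lemmas 3.5 and 4.4, trying all graphs takes time $2^{O(n^2)}$, with or without hidden variables. Since a list has at most $4^n$ statements, the lower bound is not caused by the cost of reading the input.

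## 5 Extensions and Improvements

In practice independencies are obtained by queries, and the true graph is assumed to be sparse. CCD then describes the equivalence class in polynomial time. The next theorem shows that finding a single member of that class is still hard.

**Theorem 5.1** *There is a constant $d$ for which the following holds unless P = NP. No algorithm running in time polynomial in $n$ can always produce an explanation, even one with hidden variables, from an oracle for the d-separations of a graph of degree at most $d$. This remains true if the graph has no cycles of length two.*

**Proof:** We reduce from satisfiability of formulas in which each clause has at most three literals, on distinct variables, each variable occurs in at most three clauses, and two clauses share at most one variable. This case is NP-hard by the substitution of Tovey [1984]: replace each variable by at least three copies, use a different copy for each occurrence, and add a cycle of implications among the copies.

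*The construction.* The set $S$ consists of a node $z$, then one node for each variable $x$, then some *helpers*, in this cyclic order. Write $s^-$ for the predecessor of $s$. Create a pair of new nodes $Q_s$ for each $s\in S$, and a pair $Q_c$ for each clause $c$. Let $P$ be the union of these pairs, and put $U=P\cup S$.

Put $C_s=\{s,s^-\}\cup Q_s$. For each literal $\ell$ of a variable $x$, put
$$L_\ell=C_x\cup\bigcup_{c\ni\ell}Q_c .$$
There is one helper for every pair $e$ that lies in some $L_\ell$ and is not one of the pairs $Q_x$ or $Q_c$. The helper $s$ of $e$ has $F_s=C_s\cup e$. Put $F_z=C_z$, and order the helpers so that the pair of the last one does not contain $z$.

Let $E$ be the graph obtained by making all these sets $L_\ell$ and $F_s$ cliques. Each $L_\ell$ has at most ten nodes, and each node lies in at most four of them, so $E$ has bounded degree.

Let $M$ contain all statements within $P$, and those statements meeting $S$ that are separations in $E$. Queries to $M$ can be answered in polynomial time.

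*From an assignment to a graph.* Suppose the formula is satisfied. Give the nodes of $P$ no parents, and put $F_x=L_\ell$ for the true literal $\ell$ of $x$. Then $S$ is one component, and every node of $P$ has a child in it.

Each $Q_x$ lies in $F_x$. Each $Q_c$ lies in the family of a variable that satisfies $c$. Every other pair in any $L_\ell$ lies in the family of its helper. Hence $H_U=E$, and this graph of bounded degree explains $M$. The only backward arc in the order of $S$ runs from the last helper to $z$, and its reverse is absent.

*From a graph to an assignment.* Given any explanation, compute the $|S|$ cliques of Lemma 4.2. Since $N_P$ has no edges, they cover all the pairs $Q_s$ and $Q_c$.

If $s$ is $z$ or a helper, a clique containing $Q_s$ lies in $F_s$, so it contains no other of these pairs. If $x\ne y$ are variables, no edge joins $Q_x$ to $Q_y$. Thus no clique contains two of the $|S|$ pairs $Q_s$. By counting, each clique contains exactly one, and each $Q_s$ lies in exactly one clique.

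Let $K(x)$ be the clique containing $Q_x$. Every $Q_c$ lies in some $K(x)$, and then $x$ occurs in $c$. If $Q_c$ and $Q_{c'}$ both lie in $K(x)$, their nodes are adjacent, so $c$ and $c'$ share a literal. They share only one variable, so it is a literal of $x$. We can therefore set each $x$ to satisfy all the clauses whose pairs lie in $K(x)$. This satisfies the formula.

To decide satisfiability, run the supposed algorithm for its polynomial time bound, attempt this decoding, and check the resulting assignment. □

Two questions remain open. One is whether the factor $\log n$ in Theorem 4.7 can be removed. The other is the complexity of the problem when hidden variables are allowed and components have at most two nodes.

All our results concern d-separation, the criterion appropriate to linear feedback systems. They make no claim about the weaker σ-separation criterion of Forré and Mooij [2017] for nonlinear systems.

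## Appendix: Proof of Lemmas

**Proof of Lemma 3.2:** Since $W$ meets the component $S$, we have $An(W)=An(V)\cup S$. The moral graph of this set is $H_{An(V)}$ with the families $F_s$ added as cliques.

Two nodes of $V$ are adjacent in $N_V$ iff they are joined in $H_{An(V)}$ by a path with no interior node in $V$. The nodes of $An(V)\setminus V$ lie neither in $W$ nor in any $F_s$. So a path from $X$ to $Y$ in $H_{An(W)}$ that avoids $Z$ becomes such a path in $N_V^+$ when those nodes are skipped. Conversely, a path from $X$ to $Y$ in $N_V^+$ that avoids $Z$ expands to a walk in $H_{An(W)}$ that avoids $Z$. □

**Proof of Lemma 3.5:** The pruning test is the one used to list separators in acyclic graphs [van der Zander et al., 2019]. We show that it succeeds iff some completion of the branch holds in $G$.

If the test succeeds, the tested statement is itself such a completion. Conversely, suppose that a completion $I(X',Y'|Z')$ holds. Then $X\subseteq X'$, $Y\subseteq Y'$ and $Z\subseteq Z'\subseteq Z\cup R$.

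Put $A=An(X\cup Y\cup Z\cup\Sigma)$. This is the ancestral set of the tested statement, and $H_A$ is a subgraph of the moral graph used for the completion. Every path from $X$ to $Y$ in $H_A$ therefore meets $(Z'\cup\Sigma)\cap A$. That set lies in $Z\cup(R\cap A)\cup\Sigma$, so the test succeeds.

The search has depth at most $n$ and four choices at each step, so the time between consecutive outputs is polynomial. Each statement is produced at most $n^2$ times. The search thus stops after at most $n^2|M|+1$ outputs. □

The next two proofs use the following notation. Let $G$ have hidden variables. For a non-latent node $t$, let $F_t^+$ consist of $t$ and all nodes that have a directed path to $t$ with only latent interior nodes.

Two non-latent nodes $t,t'$ are *tied* if $F_t^+\cap F_{t'}^+$ contains a latent node. A *chain* is a nonempty sequence of non-latent nodes in which consecutive members are tied. A *latent path* is a path in a moral graph whose interior nodes are all latent. In particular, a single edge is a latent path.

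**Lemma A.1** *Let $A=An(W\cup\Sigma)$ with $W\subseteq U$. Distinct nodes $a,b\in U\cap A$ are joined by a latent path in $H_A$ iff there is a chain $t_1,\dots,t_m$ in $A$ with $a\in F_{t_1}^+$ and $b\in F_{t_m}^+$.*

**Proof:** The set $F_t^+$ is the union of $F_t$ and the families of its latent members. Every latent node of $A$ lies in $F_t^+$ for some non-latent $t\in A$. Hence every edge of $H_A$ lies in one of these sets. Choosing such a set for each edge of a latent path gives a chain.

For the converse, it suffices to join any two nodes of $F_t^+$ by a latent path. If $F_t^+$ has no latent node, it is the clique $F_t$. Otherwise its latent nodes form a connected set, because each leads through latent nodes to a latent parent of $t$, and these parents are pairwise adjacent. Every other member of $F_t^+$ shares a family with a node of this set. □

**Proof of Lemma 4.2:** Two variables are adjacent in $N_U$ iff a latent path joins them in $H_{An(U\cup\Sigma)}$. Let $K_s$ be the union of the sets $U\cap F_t^+$ over all $t$ that a chain connects to $s$. It is a clique by Lemma A.1, and it can be found by graph searches.

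Let $a,b\in P$ be adjacent in $N_U$, and take a chain for them. If the chain contains some $s\in S$, then $a,b\in K_s$. Otherwise it lies in $P\cup\Sigma$. Lemma A.1 then gives a latent path in $H_{An(P\cup\Sigma)}$, so $a$ and $b$ are adjacent in $N_P$. □

**Proof of Lemma 4.4:** A *selection chain* is a chain within $\Sigma$. Record the following relations on $U$. For each instance, put the indicated arcs into a new graph $G'$, using a fresh selection node $\sigma$ and a fresh latent node $\lambda$ where they appear.

| | Relation in $G$ | Arcs in $G'$ |
|---|---|---|
| 1 | $a\ne b$ and $a\in F_b^+$ | $a\to b$ |
| 2 | $a\in An(\Sigma)$ | $a\to\sigma$ |
| 3 | $a\ne b$, and $a\in F_t^+$, $b\in F_{t'}^+$ for the ends $t,t'$ of a selection chain | $a\to\sigma\leftarrow b$ |
| 4 | $a\in F_t^+$ and $t'$ is tied to $b$, for the ends $t,t'$ of a selection chain | $a\to\sigma\leftarrow\lambda\to b$ |
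| 5 | $a\ne b$, and they are tied to each other or to the two ends of a selection chain | $a\leftarrow\lambda\to b$ |

Relations 1 and 2 determine $U\cap An(W\cup\Sigma)$ for every $W$. Now cut a chain of Lemma A.1 at its members in $U$. If it has none, it is described by relation 3. Otherwise its end pieces are described by equality or relations 1 and 4, and its middle pieces by equality or relation 5. Conversely, such pieces can be joined into a chain.

The five relations therefore determine which variables are joined by latent paths in each $H_{An(W\cup\Sigma)}$. A path between variables that avoids $\Sigma$ is a concatenation of latent paths, so the relations determine the list.

In $G'$, latent nodes have no parents and selection nodes have no children. No two distinct selection nodes are tied, and each is tied to at most one variable. Also, every variable with a selection child in $G'$ lies in $An(\Sigma)$ in $G$. It follows that $G'$ has the same five relations, and so it explains the same list.

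The relations take $O(n^2)$ bits to describe. The hidden nodes of $G'$ lie on no cycle, and its arcs within $U$ follow directed paths of $G$, so the largest component does not grow. If $G$ has no selection nodes, relations 2, 3 and 4 are empty. If it has no latent nodes, relations 4 and 5 are empty. □

**Proof of Lemma 4.6:** Call the strings in $\{0,1\}^h$ *slots*. Give each clause of $\varphi$ its own value of the last $h-2$ bits, and put its literals in distinct slots with that value. Let $\pi$ be a permutation that cycles through the occurrences of each variable and fixes the unused slots. Assignments to $\varphi$ correspond to assignments to the used slots in which every $w$ agrees with $\pi(w)$.

Let $(\beta_1,\dots,\beta_{2h})=(1,\dots,h,h,\dots,1)$. We use the routing theorem for the Beneš network [Beneš, 1965], [Waksman, 1968]: in time $2^{O(h)}$ one can find permutations
$$\pi_0=\mathrm{id},\ \pi_1,\ \dots,\ \pi_{2h}=\pi$$
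such that $\pi_{t-1}(w)$ and $\pi_t(w)$ differ at most in bit $\beta_t$, for every $w$ and $t$.

The rows are the pairs $(t,i)$ with $0\le t\le2h$ and $i\in\{0,1\}^{h-q}$. The columns are the elements of $\{0,1\}^q\times\{0,1\}$. Write a slot as $(j,i)$, where $j$ is its first $q$ bits. Its *home cell* is $x[(0,i),(j,0)]$.

Impose each clause of $\varphi$ on the home cells of its slots. Since $q\ge2$, these cells lie in one row. The shape of the clause is determined by bits $3,\dots,q$ of its slots and a bounded pattern of signs. This gives $O(2^q)$ shapes.

Let $\rho_0$ be the identity on $\{0,1\}^q$. For $t\ge1$, let $\rho_t$ rotate a string left by $\min(\beta_t,q)-1$ places. For a slot $w$, write $\pi_t(w)=(j_t,i_t)$ and put
$$r_t=(t,i_t),\qquad \gamma_t=(\rho_t(j_t),\ t\bmod 2).$$
For each $w$, impose
$$x[r_{t-1},\gamma_{t-1}]=x[r_t,\gamma_{t-1}]=x[r_t,\gamma_t]\qquad(1\le t\le2h),$$
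$$x[r_{2h},\gamma_{2h}]=x[(0,i_{2h}),\gamma_{2h}].$$
Each equality is either a link or a pair of clauses within one row. Since $\rho_{2h}$ is the identity, these equalities connect the home cell of $w$ to that of $\pi(w)$.

No intermediate cell is used by two slots. In a row $(t,i)$, the two kinds of cell are distinguished by the parity coordinate of their columns. The cell $x[r_t,\gamma_t]$ determines $\pi_t(w)$. The cell $x[r_t,\gamma_{t-1}]$ determines $(j_{t-1},i_t)$, which is $\pi_{t-1}(w)$ if $\beta_t\le q$ and $\pi_t(w)$ otherwise. In each case the cell determines $w$. So the table formula is satisfiable iff $\varphi$ is.

Each row has links to at most two rows of the next layer, where layer $0$ follows layer $2h$. This bounds the number of linked pairs. Finally, $\rho_t(j_t)$ arises from $\rho_{t-1}(j_{t-1})$ by a rotation through $-1$, $0$ or $1$ places, possibly followed by a change of the first bit. A given column $\gamma_{t-1}$ therefore has at most six possible successors $\gamma_t$, over all $t$ and $w$. The equalities within rows thus use $O(2^q)$ shapes. □
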